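# The Price of Simplicity in Equilibrium Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a designer loses by using a simple classification rule when individuals respond to the rule. Individuals choose among arbitrarily many ways of complying and cheating, and they privately know their stakes and their entire cost schedules. Costs need only be monotone in the score, and the population must be dispersed. If the signal distributions are totally positive of order $p$, the worst-case loss from deterministic rules with $k$ cuts is of order exactly $k^{-(1-1/p)}$. The loss is therefore $k^{-1/2}$ under the monotone likelihood ratio property alone and $k^{-1}$ for exponential families. The bounds do not depend on the number of behaviors, the noise level, or the dimension of private information. The matching lower bounds hold for accuracy maximization, even when the designer may use lotteries.

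## 1 Introduction

A rule that classifies people also tells them which scores are worth pursuing. A designer who anticipates this may want to reward some low scores to make cheating less tempting, or to punish some high scores to make imitation harder. Each new way of responding gives her another reason to redraw the boundary. It is therefore unclear whether good rules remain simple enough to publish and audit.

Penn and Patty (2025) give an encouraging answer for small behavioral environments. With two behaviors and the monotone likelihood ratio property (MLRP), a single threshold solves the unconstrained problem. With a third, cheating behavior and exponential-family signals, two cuts suffice. Penn and Patty (2026) extend this to $N-1$ cuts for $N$ behaviors whose densities form a Chebyshev system.

These results leave two questions open. First, the bound grows with the number of behaviors, so it says little when people can choose how much to cheat. Second, with three or more behaviors it requires much more than the MLRP. Penn and Patty (2025, Appendix A.2) set aside the signal environments in which their crossing condition fails.

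We answer both questions by asking what is lost when the designer is limited to $k$ cuts. We call the worst case of this loss the *price of simplicity*. It is governed by two numbers. One is the order $p$ of total positivity of the signals: the MLRP is $p=2$, and exponential families have $p=\infty$. The other, $L$, measures how tightly the population can bunch at points of indifference. Up to constants depending only on $p$, the price is

$$\min\{1,\;L\,k^{-(1-1/p)}\}.$$

**Our contribution.**

1. *Incentives.* Every rule can be replaced by a deterministic $k$-cut rule that changes no individual's payoff by more than $O(k^{-(1-1/p)})$ times her stake. One replacement works for all populations (Theorem 1).
2. *Outcomes.* The replacement changes the equilibrium confusion matrix by $O(Lk^{-(1-1/p)})$ (Theorem 2).
3. *Sharpness.* For every $p$, this rate is best possible in both $k$ and $L$, even if lotteries are allowed (Theorem 3).
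4. *Method.* The classical variation-diminishing property bounds sign changes only up to the order of total positivity. We prove a quantitative substitute for arbitrarily many densities of a fixed order (Lemma 2).

**Relation to Incentive-Aware Machine Learning and Performative Prediction.** Hardt et al. (2016) and Milli et al. (2019) study deterministic rules when individuals control their features exactly and labels are fixed. Braverman and Garg (2020) show that randomization can be necessary in that setting, and give examples in which noise helps a deterministic rule. Our results quantify how far a deterministic rule applied to noisy scores can substitute for randomization. We also let labels respond to the rule, as in Jung et al. (2020). Our benchmark is the performative optimum of Perdomo et al. (2020), taken over all measurable rules.

**Relation to Screening Models and Statistical Decision Theory.** The private information we allow includes the natural scores and gaming abilities of Frankel and Kartik (2019). The population in our lower bound adapts the idea, from Perez-Richet and Skreta (2022) and Braverman and Garg (2020), of rewarding low scores just often enough to deter manipulation. Rounding an allocation to a few levels goes back at least to Wilson (1989). Simple contracts under moral hazard are studied by Dütting, Roughgarden and Talgam-Cohen (2019), Gottlieb and Moreira (2022), and Alon et al. (2022), the last of whom also exploit dispersion of private costs.

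For finitely many distributions, Dvoretzky, Wald and Wolfowitz (1951) show that randomization can be removed. The splitting theorem of Hobby and Rice (1965) uses one cut per distribution. Karlin's (1957) complete class theorems bound the number of cuts under total positivity when the data do not respond to the rule. To our knowledge, neither the exponent $1-1/p$ nor any bound on the equilibrium loss from $k$ cuts under the MLRP alone has appeared before.

**Structure of the article.** Section 2 presents the model. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 contains examples, and Section 6 concludes. All proofs are in Appendix A.1.

## 2 Model

There is a finite set of *score levels* $\Theta=\{1,\dots,N\}$, with $N$ arbitrary. Level $\theta$ generates a signal $s\in\mathbf R$ with density $g_\theta$. A *behavior* is a pair $(y,\theta)$, where $y=1$ denotes compliance, $y=0$ denotes noncompliance, and $\theta$ lies in a given nonempty set $\Theta_y\subseteq\Theta$. A *rule* is a measurable map $\delta:\mathbf R\to[0,1]$ giving the probability of the reward, $d=1$. Level $\theta$ is rewarded with probability

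$$S_\theta(\delta)=\int\delta(s)g_\theta(s)\,ds .$$

**Timing of Decisions.**

1. The designer announces and commits to $\delta$.
2. An individual privately learns her stake $r>0$ and her cost schedule $C$. The schedule takes values in $\mathbf R\cup\{\infty\}$ and is finite for at least one behavior.
3. She chooses $(y,\theta)$, her signal is drawn from $g_\theta$, and $\delta$ determines $d$.
4. She receives $rd-C(y,\theta)$.

A *population* is a probability distribution over $(r,C)$.

### 2.1 Individual Incentives & Behavior

**Assumption 1.** For each individual and each $y$, the cost $C(y,\cdot)$ is monotone on $\Theta_y$. The direction may differ across individuals.

Nothing else links the costs of different behaviors or different people. Natural scores are captured by costs that vanish up to some level. Fixed labels are captured by making one value of $y$ infinitely costly.

Per unit of stake, the individual's best payoff conditional on $y$ is

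$$b_y(\delta)=\max_{\theta\in\Theta_y}\{S_\theta(\delta)-C(y,\theta)/r\}.$$

She complies when $D=b_1-b_0\ge0$. Both quantities depend on $\delta$ only through the profile $S=(S_\theta)_\theta$.

**Definition 1.** For $L\ge1$, a population is *$L$-dispersed* if:

- (i) conditional on $C$, $\log r$ has a density $\phi_C$, and the expected total variation of $\phi_C$ is at most $L$;
- (ii) for every profile $S\in[0,1]^\Theta$ and every $\eta>0$, $\Pr[|D|\le\eta]\le L\eta$.

Condition (ii) holds with constant $2\bar f\,\mathbf E[r]$ if the cost of compliance has an additive component whose density, given everything else, is at most $\bar f$.

The definition also covers the proportional costs of Penn and Patty (2025). There, compliance costs $c\sim f$ and each noncompliant option costs $\kappa c$. Suppose $\kappa\le\bar\kappa<1$ rises with the score level. Dividing payoffs by $|c|$ gives the stake $r/|c|$ and monotone costs. The population is then $L$-dispersed whenever $L$ exceeds both the total variation of $|c|f(c)$ and $2r\|f\|_\infty/(1-\bar\kappa)$.

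**The Designer's Payoff.** Under dispersion, ties affect outcomes with probability zero. Each rule therefore induces well-defined equilibrium frequencies $TP$, $FN$, $FP$ and $TN$, which form its *confusion matrix*. The designer receives

$$u_D=A_1\,TP+A_0\,FN+B_0\,FP+B_1\,TN,$$

with weights normalized to lie in $[0,1]$. Accuracy is $u_D=TP+TN$.

**Informational Structure.** Fix $p\in\{2,3,\dots,\infty\}$, and read $1/p$ as $0$ when $p=\infty$.

**Assumption 2.** The signals are *totally positive of order $p$*: for every finite $l\le p$,

$$\det[g_{\theta_a}(s_b)]_{a,b=1}^{l}\ge0\qquad\text{whenever }\theta_1<\dots<\theta_l\text{ and }s_1<\dots<s_l .$$

The case $p=2$ is the weak MLRP, which includes all log-concave additive noise. Exponential families with a monotone sufficient statistic, including the Normal, have $p=\infty$ (Karlin 1968).

### 2.2 Cut & Step Classifiers

**Definition 2.** A *$k$-step rule* is piecewise constant with at most $k$ jumps. A *$k$-cut rule* is a $k$-step rule taking values in $\{0,1\}$.

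Step rules thus allow a separate lottery on each band of scores, while cut rules are deterministic.

**Definition 3.** The *price of simplicity* is

$$\mathrm{PS}_p(k,L)=\sup\Big[\sup_{\delta}u_D(\delta)-\sup_{\delta\text{ a }k\text{-cut rule}}u_D(\delta)\Big].$$

The outer supremum is over all designer payoffs, sets of behaviors, signals and $L$-dispersed populations satisfying Assumptions 1 and 2.

## 3 Near-Optimality of Simple Rules

For $k\ge1$, define

$$\varepsilon_p(k)=76\,p\,k^{-(1-1/p)}\quad(p<\infty),\qquad \varepsilon_\infty(k)=18/k .$$

We have not tried to optimize these constants.

**Theorem 1.** *Under Assumption 2, for every rule $\delta$ and every $k\ge1$ there is a $k$-cut rule $\delta'$ such that*

$$|b_y(\delta')-b_y(\delta)|\le\varepsilon_p(k)$$

*for every individual satisfying Assumption 1 and each $y$ available to her.*

*Intuition for Theorem 1.* Round reward probabilities down to multiples of $\varepsilon$, and mark the first and last level at which each multiple is reached. With monotone costs, everyone has a nearly optimal choice among these $O(1/\varepsilon)$ *anchors*. A replacement rule must preserve the reward at the anchors without making any other level more attractive. We show that this takes $O(\varepsilon^{-1/(p-1)})$ cuts per anchor on average, for a total of $O(\varepsilon^{-p/(p-1)})$.

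*Why Theorem 1 matters.* The replacement depends on the original rule and the testing technology, but not on the population. A regulator can demand a simple rule without knowing anyone's costs and still bound the effect on every individual.

### 3.1 Equilibrium Outcomes and Quotas

**Theorem 2.** *Let $\delta$ and $\delta'$ be as in Theorem 1. In every $L$-dispersed population satisfying Assumption 1, their confusion matrices differ by at most $10L\varepsilon_p(k)$ in each cell, and*

$$|u_D(\delta')-u_D(\delta)|\le18L\,\varepsilon_p(k).$$

**Corollary 1.** *Suppose at most a fraction $\bar q>0$ of the population may be rewarded. Then $k$-cut rules that satisfy this quota exactly come within $306L^2\varepsilon_p(k)/\bar q$ of the constrained optimum.*

*Why Theorem 2 matters.* The MLRP alone guarantees a near-optimal rule whose size is independent of the number of behaviors. Because the whole confusion matrix is preserved, the guarantee extends to any Lipschitz performance measure. It also applies to all dispersed subgroups at once, so it approximately preserves any parity in their confusion matrices.

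## 4 The Limits of Simplicity

**Theorem 3.** *For each $p\in\{2,3,\dots,\infty\}$ there is $c_p>0$ with the following property. For all $k\ge1$ and $L\ge14$, there is an $L$-dispersed environment satisfying Assumptions 1 and 2 in which every $k$-step rule falls short of optimal accuracy by at least*

$$c_p\min\{1,\;Lk^{-(1-1/p)}\}.$$

*The densities can be taken smooth and positive, with all determinants in Assumption 2 strictly positive. For $p=\infty$ they can be taken Normal with a common variance.*

Theorems 2 and 3 together give our main conclusion.

**Corollary 2.** *For all $k\ge1$ and $L\ge14$, up to factors depending only on $p$,*

$$\mathrm{PS}_p(k,L)\asymp\min\{1,\;Lk^{-(1-1/p)}\}.$$

*The same holds with step rules in place of cut rules.*

| Signals | Loss with $k$ cuts | Cuts needed for a small loss $\varepsilon$ |
|---|---|---|
| MLRP | $L/\sqrt k$ | $(L/\varepsilon)^2$ |
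| Totally positive of order $p$ | $L/k^{1-1/p}$ | $(L/\varepsilon)^{p/(p-1)}$ |
| Exponential family | $L/k$ | $L/\varepsilon$ |

*Why Theorem 3 matters.* Exactly optimal rules can be arbitrarily complex, even with Normal signals and an accuracy-maximizing designer. Each additional order of total positivity improves the exponent, and no finite order matches the exponential-family rate. Penn and Patty (2025) suggest thresholds combined with lotteries as a familiar way to deter cheating. In the worst case, lotteries reduce the number of bands needed by at most a constant factor.

## 5 Illustrative Examples

**Example 1.** *Replacing a Lottery at One Anchor.* Suppose $\delta\equiv1/2$. We want a deterministic rule that keeps the reward probability at one anchor near $1/2$ and gives no level much more. With unit-variance Normal signals and an anchor of mean $\mu$, the single band $|s-\mu|\le0.674\ldots$ does this exactly.

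Now let the levels be uniform on $[0,a]$, followed by levels uniform on $[a,1]$, where $a$ ranges over a grid of mesh $\varepsilon$. This family satisfies the weak MLRP. Take the anchor to be uniform on $[0,1]$. If $\delta'$ gives the anchor at least $1/2-\varepsilon$ and every level at most $1/2+\varepsilon$, then at each grid point

$$\frac a2-2\varepsilon\le\int_0^a\delta'\le\frac a2+\varepsilon .$$

A deterministic rule with this property cannot be constant on a subinterval of $[0,1]$ longer than $8\varepsilon$. One anchor now requires order $1/\varepsilon$ cuts.

**Example 2.** *An Incentive That Few Lotteries Cannot Provide.* On $[0,1]$, let

$$g_1=1,\qquad g_2=\tfrac23(1+s),\qquad g_3=\tfrac12+s+\eta\cos(2\pi ns),\qquad \eta=\tfrac1{30n}.$$

These densities satisfy the strict MLRP, and

$$S_3-\tfrac32S_2+\tfrac12S_1=\eta\int_0^1\delta(s)\cos(2\pi ns)\,ds .$$

The left side compares the return to the second step up the ladder with the return to the first. A rule with $2n$ cuts raises it to $\eta/\pi$, while a $k$-step rule raises it to at most $\eta k/(2\pi n)$.

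The proof of Theorem 3 stacks order $n$ such triples, each needing order $n$ cuts to set incentives to within order $1/n$. This produces the rate $k^{-1/2}$.

## 6 Conclusion

Exact optima grow more complex as individuals acquire more options, but the complexity needed to come close to the optimum stays bounded. In the worst case, it is determined by the order of total positivity of the test and the dispersion of the population.

The analysis has limits. Signals are one-dimensional, and the designer cares about behavior only through compliance, whereas Penn and Patty (2026) allow a separate payoff for each behavior. The rates are sharp but the constants are not. Our construction also uses a fixed-point theorem, so it does not supply an efficient algorithm.

## A Technical Appendix

### Notation Summary

| Symbol | Meaning |
|---|---|
| $(y,\theta)$ | Compliance choice and score level |
| $(r,C)$ | Private stake and cost schedule |
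| $S_\theta(\delta)$ | Reward probability at level $\theta$ |
| $b_y$, $D$ | Best payoff per unit of stake given $y$, and $b_1-b_0$ |
| $p$, $L$, $k$ | Order of total positivity, dispersion constant, number of cuts |
| $\mathrm{Wr}(u_0,\dots,u_l)$ | The Wronskian $\det[u_a^{(b)}]_{a,b=0}^{l}$ |

### A.1 Proofs

We use three standard facts.

- **(F1)** Rules form a weak-$*$ compact subset of $L^\infty$, and the $k$-cut rules form a closed subset of it.
- **(F2)** If $\mathrm{Wr}(u_0,\dots,u_l)>0$ on an interval for each $l\le q$, then $\det[u_a(s_b)]>0$ for all $s_0<\dots<s_q$ in it (Karlin and Studden 1966, Ch. XI). In particular, $u_0,\dots,u_q$ form a *Chebyshev system*: every nontrivial linear combination has at most $q$ zeros.
- **(F3)** The Cauchy–Binet formula holds for integrals as well as sums (the basic composition formula of Karlin 1968).

The first lemma is the classical Markov–Krein construction. We include a proof because we need its continuity.

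**Lemma 1.** *Let $u_0,\dots,u_q$ be a continuous Chebyshev system on $[a,b]$, and let $\delta$ be a rule. Among rules on $[a,b]$ with the same integrals as $\delta$ against $u_0,\dots,u_{q-1}$, exactly one (up to null sets) maximizes the integral against $u_q$. It is a $q$-cut rule. It varies weak-$*$ continuously with $a$, $b$ and the system, the last under uniform convergence.*

*Proof.* The vectors $(\int u_l\delta')_{l=0}^q$ form a compact convex set, so a maximizer exists. Separate this set from the open ray extending upward, in the last coordinate, from the optimal vector. We obtain a nonzero $P=\sum\alpha_lu_l$ with $\alpha_q\ge0$ such that every maximizer also maximizes $\int P\delta'$ over all rules. Every maximizer therefore equals $\mathbf 1\{P>0\}$, which has at most $q$ cuts.

Conversely, any feasible rule of this form is the maximizer. If $\alpha_q>0$, this is Lagrangian sufficiency. If $\alpha_q=0$, it is the only feasible rule.

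For continuity, take a convergent sequence of problems and normalize $\|\alpha\|=1$. Along any subsequence on which $\alpha$ converges, the rules converge to a feasible rule of the same form, which is the maximizer of the limiting problem. ∎

The next lemma is the main technical step. Its classical ingredients are the Toda identity for Wronskians (Hirota 2004), Pólya's (1922) factorization, and the equidistribution of knots used in spline approximation (DeVore and Lorentz 1993).

**Lemma 2.** *Let $2\le p\le M$, and let $h_1,\dots,h_M$ be smooth on a compact interval $I$. Suppose that $W_J=\mathrm{Wr}(h_j:j\in J)$ is positive for every increasingly ordered $J$ with $|J|\le p$. Put $u_l=\sum_jj^lh_j$. Then $u_0,\dots,u_{p-1}$ form a Chebyshev system.*

*Moreover, for every $K\ge1$, $I$ can be divided into $K$ nondegenerate intervals ("cells") with the following property. For every $\sigma\in[-1,1]^M$ and every cell, some $P\in\mathrm{span}(u_0,\dots,u_{p-2})$ satisfies*

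$$\Big|\sum_j\sigma_jh_j-P\Big|\le\Big(\frac{2M}{K}\Big)^{p-1}u_0\qquad\text{on that cell.}$$

*The cell endpoints depend continuously on $h$ in the $C^{p-1}$ norm.*

*Proof.* Write $q=p-1$ and $V(J)=\prod_{j<j'\in J}(j'-j)$. Let $T_0=1$. By Cauchy–Binet, for $1\le l\le p$,

$$T_l:=\mathrm{Wr}(u_0,\dots,u_{l-1})=\sum_{|J|=l}V(J)W_J>0 .$$

The first claim follows from (F2). For $1\le l\le q$, define

$$\rho_l=T_{l+1}T_{l-1}/T_l^2>0.$$

*Step 1: Each $\rho_l$ has a small integral.* Let $H(t,s)=\sum_je^{tj}h_j(s)$, let $\tau_0=1$, and let

$$\tau_l(t,s)=\det[\partial_t^a\partial_s^bH]_{a,b=0}^{l-1}=\sum_{|J|=l}V(J)\,e^{t\sum_{j\in J}j}\,W_J(s).$$

Then $\tau_l(0,s)=T_l(s)$. The Desnanot–Jacobi identity, applied to the last two rows and columns of $\tau_{l+1}$, gives

$$\tau_{l+1}\tau_{l-1}=\tau_l\,\partial_t\partial_s\tau_l-\partial_t\tau_l\,\partial_s\tau_l .$$

Hence $\rho_l$ is the $s$-derivative of $\partial_t\log\tau_l|_{t=0}$. That function is a weighted average of the numbers $\sum_{j\in J}j$, so it lies in $[0,lM]$. Therefore $\int_I\rho_l\le lM$.

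*Step 2: Choosing the cells.* Divide $I$ into $K$ cells carrying equal integrals of the positive function $\sum_{l\le q}\rho_l/l$. The endpoints are continuous in $h$, and each cell carries at most $qM/K$. By the inequality of arithmetic and geometric means, every cell $[a,b]$ satisfies

$$\prod_{l=1}^q\int_a^b\rho_l\le q!\,(M/K)^q. \tag{1}$$

*Step 3: A Taylor expansion.* Define $\mathcal D_1f=(f/u_0)'$ and $\mathcal D_{l+1}f=(\mathcal D_lf/\rho_l)'$. Jacobi's identity for Wronskians states that

$$\mathrm{Wr}\big(T_{l+1},\,\mathrm{Wr}(u_0,\dots,u_{l-1},f)\big)=T_l\,\mathrm{Wr}(u_0,\dots,u_l,f).$$

By induction, it gives

$$\mathcal D_lf=\mathrm{Wr}(u_0,\dots,u_{l-1},f)\,T_{l-1}/T_l^2 .$$

In particular, the kernel of $\mathcal D_q$ on a cell is $\mathrm{span}(u_0,\dots,u_{q-1})$.

Take $f=\sum_j\sigma_jh_j$. By Cauchy–Binet,

$$\mathrm{Wr}(u_0,\dots,u_{q-1},f)=\sum_{|J|=q+1}V(J)\,\sigma[J]\,W_J,\qquad \sigma[J]=\sum_{j\in J}\frac{\sigma_j}{\prod_{j'\in J\setminus\{j\}}(j-j')}.$$

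The elements of $J$ are distinct integers, so

$$|\sigma[J]|\le\sum_{i=0}^q\frac1{i!\,(q-i)!}=\frac{2^q}{q!}.$$

It follows that $|\mathcal D_qf|\le(2^q/q!)\rho_q$. On a cell $[a,b]$, define

$$R(s)=u_0(s)\int_a^s\rho_1(s_1)\int_a^{s_1}\rho_2(s_2)\cdots\int_a^{s_{q-1}}\mathcal D_qf(s_q)\,ds_q\cdots ds_1 .$$

For $q=1$ this means $R=u_0\int_a^s\mathcal D_1f$. Then $\mathcal D_qR=\mathcal D_qf$, so $P=f-R$ lies in the required span. By (1), $|R|\le(2M/K)^qu_0$. ∎

**Lemma 3.** *Under Assumption 2, fix a rule $\delta$, a set of at most $m$ levels called anchors, and $K\ge1$. If $p<\infty$, there is a $pK$-cut rule $\delta'$ such that*

$$S_\theta(\delta')\le S_\theta(\delta)+\varepsilon\ \text{ at every level},\qquad S_\theta(\delta')\ge S_\theta(\delta)-\varepsilon\ \text{ at every anchor},$$

*where $\varepsilon=((4m+2)/K)^{p-1}$. If $p=\infty$, the same holds with $2m+1$ cuts and $\varepsilon=0$.*

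*Proof.* Let $p'=p$ if $p$ is finite, and $p'=2m+2$ otherwise. Fix $\xi>0$.

*Step 1: Smoothing.* We follow the idea of Whitney (1952). Truncate the densities to a compact interval $I$ outside which each has mass at most $\xi$. Append $p'$ dummy levels $N+1,\dots,N+p'$, uniform on successive disjoint intervals to the right of $I$. The enlarged family is totally positive of order $p'$, since each minor is zero or a product of minors of diagonal blocks. Define

$$\hat g_\theta(s)=\sqrt{\Lambda/\pi}\,\sum_{\theta'}e^{-\Lambda(\theta-\theta')^2}\int e^{-\Lambda(s-t)^2}g_{\theta'}(t)\,dt .$$

All minors of the matrix $[e^{-\Lambda(\theta-\theta')^2}]$ are positive, as are the Wronskians of ordered Gaussian translates. By (F3), every ordered Wronskian of at most $p'$ of the $\hat g_\theta$ is a sum of nonnegative terms. The dummy levels supply a positive term, so all these Wronskians are positive.

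For large $\Lambda$, each original density is within $2\xi$ of $\hat g_\theta$ in $L^1$. We construct rules on $I$ and extend them outside $I$ without adding cuts.

*Step 2: Matching mixtures.* Partition $\Theta$ into $M\le2m+1$ consecutive groups, namely the individual anchors and the maximal runs of other levels. For a probability vector $w$ on $\Theta$, put

$$h_j=\sum_{\theta\text{ in group }j}(w_\theta+\xi)\,\hat g_\theta .$$

By multilinearity, the ordered Wronskians of at most $p'$ of the functions $h_1,\dots,h_M,\hat g_{N+1}$ are positive. We define a rule $\delta_w$ in two cases.

If $M<p'$, apply Lemma 1 on $I$ to $h_1,\dots,h_M,\hat g_{N+1}$. The resulting rule has at most $M$ cuts and matches $\delta$ exactly against every $h_j$. This case includes $p=\infty$.

If $M\ge p'=p$, take the cells of Lemma 2 and apply Lemma 1 on each cell to $u_0,\dots,u_{p-1}$. The resulting rule has at most $(p-1)K+K-1<pK$ cuts. On each cell, $\delta_w-\delta$ is orthogonal to $u_0,\dots,u_{p-2}$. Now apply Lemma 2 with $\sigma_j$ equal to the sign of $\int_Ih_j(\delta_w-\delta)$.

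In both cases we obtain

$$\sum_j\Big|\int_Ih_j(\delta_w-\delta)\Big|\le\varepsilon\int_Iu_0,\qquad u_0=\sum_jh_j. \tag{2}$$

By Lemmas 1 and 2, $\delta_w$ is weak-$*$ continuous in $w$.

*Step 3: Choosing the weights.* Let $e_\theta(w)=\int_I\hat g_\theta(\delta_w-\delta)$. Put $v_\theta=|e_\theta|$ at anchors and $v_\theta=e_\theta$ elsewhere. Each anchor forms its own group, so the left side of (2) is at least $\sum_\theta(w_\theta+\xi)v_\theta(w)$. Hence

$$w\cdot v(w)\le\varepsilon+o(1)$$

as $\xi\to0$, uniformly in $w$.

Because $v$ is continuous, Kakutani's theorem gives a probability vector $w^*$ that maximizes $w\mapsto w\cdot v(w^*)$. Then

$$\max_\theta v_\theta(w^*)=w^*\cdot v(w^*)\le\varepsilon+o(1).$$

Also, $e_\theta(w^*)$ differs from $S_\theta(\delta_{w^*})-S_\theta(\delta)$ by at most $3\xi$. Let $\xi\to0$ and take a convergent subsequence using (F1). ∎

**Proof of Theorem 1.** Fix an integer $n\ge1$. For each $y\in\{0,1\}$ and $l\in\{0,\dots,n-1\}$, take as anchors the lowest and highest elements of

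$$\{\theta\in\Theta_y:S_\theta(\delta)\ge l/n\},$$

whenever this set is nonempty. There are at most $4n$ anchors.

Every $\theta\in\Theta_y$ lies weakly between two anchors in $\Theta_y$ whose reward probabilities are at least $S_\theta(\delta)-1/n$. By Assumption 1, one of them costs the individual no more than $\theta$. The rule of Lemma 3 therefore satisfies

$$b_y(\delta)-1/n-\varepsilon\le b_y(\delta')\le b_y(\delta)+\varepsilon .$$

For finite $p$, take $K=\lceil18n^{p/(p-1)}\rceil$. Then $\varepsilon\le1/n$, and there are at most $19p\,n^{p/(p-1)}$ cuts. Choosing $n=\lfloor(k/19p)^{1-1/p}\rfloor$ gives at most $k$ cuts and an error of at most $2/n\le\varepsilon_p(k)$.

For $p=\infty$, there are at most $8n+1$ cuts and $\varepsilon=0$. Choosing $n=\lfloor k/9\rfloor$ gives an error of at most $1/n\le18/k$.

If either choice gives $n=0$, then $\varepsilon_p(k)>1$ and any rule will do. ∎

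**Lemma 4.** *Consider an $L$-dispersed population and two reward profiles. Suppose that $|\tilde b_y-b_y|\le\varepsilon$ for almost every cost schedule, every $r>0$ and each available $y$. Then compliance changes by at most $2L\varepsilon$, and $TP$ and $FP$ each change by at most $8L\varepsilon$.*

*Proof.* We may assume $0<\varepsilon\le1$. Condition on $C$, and regard all quantities as functions of $z=\log r$. Let $x_y$ be the reward probability of the best behavior with label $y$. Since $b_y$ is a maximum of finitely many functions $S_\theta-e^{-z}C(y,\theta)$, we have $x_y=b_y+b_y'$ almost everywhere. Thus $D'=x_1-x_0-D$, and $|D'|\le2$ whenever $|D|\le1$.

Let $\zeta=\min\{1,\max\{0,D/\varepsilon\}\}$, which is constant if one label is unavailable. Outside the event $\{|D|\le2\varepsilon\}$, the compliance indicators under both profiles equal $\zeta$. That event has probability at most $2L\varepsilon$, which proves the first claim. Writing $\Gamma=\tilde b_1-b_1$, it also gives

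$$|\widetilde{TP}-TP|\le4L\varepsilon+|\mathbf E[\zeta(\tilde x_1-x_1)]|\le4L\varepsilon+\varepsilon+|\mathbf E[\zeta\,\Gamma']| .$$

The function $\Gamma$ is Lipschitz and bounded by $\varepsilon$. Integration by parts yields

$$\Big|\int\zeta\phi_C\,\Gamma'\,dz\Big|\le\varepsilon\Big(\mathrm{TV}(\phi_C)+\int|\zeta'|\phi_C\,dz\Big).$$

Moreover, $\mathbf E|\zeta'|\le(2/\varepsilon)\Pr[0<D<\varepsilon]\le2L$. Hence $|\mathbf E[\zeta\Gamma']|\le3L\varepsilon$, and $TP$ changes by at most $8L\varepsilon$. The argument for $FP$ is the same, with $1-\zeta$ and $b_0$. ∎

**Proof of Theorem 2.** Let $\pi^*$ denote equilibrium compliance. Then $FN=\pi^*-TP$, $TN=1-\pi^*-FP$, and

$$u_D=B_1+(A_0-B_1)\pi^*+(A_1-A_0)TP+(B_0-B_1)FP .$$

Apply Theorem 1 and Lemma 4. ∎

**Proof of Corollary 1.** Let $\delta$ satisfy the quota, and put $\varepsilon=\varepsilon_p(k)$ and $\lambda=16L\varepsilon/\bar q$. If $\lambda\ge1$, the rule that rewards no one meets the bound.

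Otherwise, an individual facing $(1-\lambda)\delta$ acts as she would under $\delta$ with stake $(1-\lambda)r$. By revealed preference, the value of $S_\theta(\delta)$ that she chooses is nondecreasing in her stake. So $(1-\lambda)\delta$ rewards at most $\bar q-16L\varepsilon$ of the population.

Apply Theorem 1 to $(1-\lambda)\delta$. By Lemma 4, the resulting rule satisfies the quota. Its values $b_y$ are within $\lambda+\varepsilon$ of those under $\delta$, so it loses at most $18L(\lambda+\varepsilon)\le306L^2\varepsilon/\bar q$. ∎

**Proof of Theorem 3.** We first construct the signals, and then a population that penalizes any departure from a target rule. Throughout, $c>0$ is a sufficiently small constant depending only on $p$.

*Step 1: The signals.* The levels consist of $m\ge4$ consecutive blocks of equal size, followed by a top level $\top$. Let $\Theta^\circ$ be the set of levels below $\top$, and write $(j,a)$ for level $a$ of block $j$. We construct:

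- a rule $\delta^*$ with $S_\top(\delta^*)=1$, whose other reward probabilities we denote by $x_\theta$;
- weights $\lambda_a$ that sum to zero and depend only on $p$;
- a number $\eta\ge c\,k^{-(1-1/p)}$.

They will have two properties.

- **(P1)** On $\Theta^\circ$, $x_\theta\in[1/4,1/2]$, and consecutive values increase by at least $c\eta$.
- **(P2)** For every $k$-step rule $\delta$, at least $3m/4$ of the blocks satisfy $\sum_a\lambda_a\big(x_{j,a}-S_{j,a}(\delta)\big)\ge c\eta$.

*The case $p=\infty$.* Take $m=4k$ blocks of two levels, with $\lambda=(-1,1)$ and $\eta=1/(8m)$. Give level $\theta\in\{1,\dots,2m+1\}$ any density supported on $(\theta-1,\theta)$. Let $\delta^*=1/4+\eta\theta$ on that interval for $\theta\le2m$, and $\delta^*=1$ elsewhere. Property (P1) is immediate. A $k$-step rule is constant across all but at most $m/4$ of the blocks, which gives (P2).

*The case $p<\infty$.* For $a=0,\dots,p$, let $f_a$ be the density on $[0,1]$ proportional to $(1+as)^{p-1}$. The ordered Wronskian of at most $p$ of these densities is a positive multiple of the Vandermonde determinant in the numbers $a/(1+as)$, so it is positive.

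Thus $f_0,\dots,f_{p-1}$ form a basis for the polynomials of degree below $p$. Hence $\sum_a\lambda_af_a=0$ for some weights with $\lambda_p=1$, and integrating gives $\sum_a\lambda_a=0$. By the strict MLRP, the means satisfy $1/2=\mu_0<\dots<\mu_p<1$.

Let $\omega(s)=\cos(2\pi ns)$ and $\eta=c_0n^{-(p-1)}$, and replace $f_p$ by $f_p+\eta\omega$. The derivatives of $\eta\omega$ up to order $p-1$ are at most $c_0(2\pi)^{p-1}$ in absolute value. We can therefore fix $c_0\le1/1024$, depending only on $p$, so that all the Wronskians remain positive for every $n$. By (F2), the perturbed family is totally positive of order $p$.

Take $m=\lfloor1/(8\eta)\rfloor$. Place a copy of the perturbed family on $(j,j+1)$ for each $j=0,\dots,m-1$, and let $\top$ be uniform on $(m,m+1)$. This block-diagonal family satisfies Assumption 2. For every rule,

$$\sum_a\lambda_aS_{j,a}(\delta)=\eta\int_0^1\omega(s)\,\delta(j+s)\,ds. \tag{3}$$

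Let $Q$ be the $L^2[0,1]$ projection of $\omega$ onto the polynomials of degree below $p$. By the Riemann–Lebesgue lemma, $\|Q\|_\infty\le1/2$ for all $n\ge n_0(p)$. Choose $n=\max\{n_0,\lceil k^{1/p}\rceil\}$, so that $\eta\ge c\,k^{-(1-1/p)}$. On block $j$, define

$$\delta^*(j+s)=\tfrac14+\eta(j+s)+\tfrac18\big(\omega(s)-Q(s)\big),$$

and set $\delta^*=1$ elsewhere. This rule takes values in $[0,1]$. Since $\int\omega=\int s\,\omega=0$,

$$x_{j,a}=\tfrac14+\eta(j+\mu_a)+\eta\nu\,\mathbf 1\{a=p\},\qquad \nu=\tfrac18\big(\tfrac12-\|Q\|_2^2\big)\in\big[\tfrac1{32},\tfrac1{16}\big].$$

This proves (P1).

For $\delta^*$, expression (3) equals $\eta\nu\ge\eta/32$. For a step rule with at most $n/16$ jumps inside block $j$, integration by parts bounds (3) by $\eta/(32\pi)<\eta/64$. Since $mn/64\ge n^p\ge k$, a $k$-step rule has more than $n/16$ jumps in at most $m/4$ blocks. This proves (P2).

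*Step 2: The population.* Let $\Theta_0=\Theta$ and $\Theta_1=\{\top\}$. Put $w=7/L\le1/2$ and $\gamma_\theta=1-x_\theta\in[1/2,3/4]$. Let $\log r$ be uniform on $[0,w]$, independently of costs. There are three kinds of individuals.

- A mass $9/10$ can only comply, at no cost.
- For each $\theta\in\Theta^\circ$, a mass $1/(20|\Theta^\circ|)$ of *marginal compliers* can comply at cost $\gamma_\theta$. Without complying, they can reach any level up to $\theta$ for free, but no higher level.
- For each $\theta\in\Theta^\circ$, an equal mass of *potential cheaters* cannot comply. They can reach any level up to $\theta$ for free, and any higher level at cost $e^w\gamma_\theta$.

Assumption 1 holds, and the density of $\log r$ has total variation $2/w\le L$. Only marginal compliers have finite $D$. For them, $D$ is a constant minus $\gamma_\theta/r$, whose density is at most $2e^w/w<L/2$. The population is therefore $L$-dispersed.

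Under $\delta^*$, all marginal compliers comply and no one cheats. Its error rate is $\sum_\theta x_\theta/(20|\Theta^\circ|)\le1/40$.

*Step 3: Departures from the target are costly.* Fix a $k$-step rule, and write

$$t=S_\top,\qquad z_\theta=\max_{\theta'\le\theta}S_{\theta'},\qquad \Delta_\theta=t-z_\theta-\gamma_\theta .$$

If $t<15/16$, the first group alone contributes an error above $9/160$, so the rule loses at least $1/32$ relative to $\delta^*$.

Now suppose $t\ge15/16$, fix $\theta$, and drop the subscript. If the marginal complier complies and the potential cheater does not cheat, their error rates sum to $(1-t)+z=x-\Delta$. We account for their actual responses in two cases.

If $\Delta<0$, the marginal complier fails to comply whenever $r(\gamma+\Delta)<\gamma$. This has probability at least $\min\{1,|\Delta|/w\}$. Her error rate then rises from $1-t\le1/16$ to $z=x+t-1-\Delta\ge3/16$. Cheating can only add error. The two error rates therefore sum to at least

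$$x+\tfrac18\min\{1,|\Delta|/w\}.$$

If $\Delta\ge0$, the marginal complier complies. The potential cheater cheats whenever $r(\gamma+\Delta)>e^w\gamma$. Since $\log(1+\Delta/\gamma)\ge\Delta/(\gamma+\Delta)$, this has probability at least $\min\{1,\Delta/((\gamma+\Delta)w)\}$. Her error rate then rises by at least $\gamma+\Delta$. The two error rates sum to at least

$$x-\Delta+\min\{\gamma+\Delta,\;\Delta/w\}\ge x+\tfrac12\min\{1,\Delta/w\}.$$

Summing over levels, the loss relative to $\delta^*$ is at least

$$\frac1{160\,|\Theta^\circ|}\sum_{\theta\in\Theta^\circ}\min\{1,|\Delta_\theta|/w\}. \tag{4}$$

*Step 4: A step rule departs from the target at many levels.* Let $c_1=c/\sum_a|\lambda_a|$, and note that $c_1\le c/2$. Consider a block, other than the first, that satisfies the inequality in (P2). Suppose that $|\Delta_\theta|<c_1\eta$ throughout this block and at the level just below it.

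Since $z_\theta=x_\theta+t-1-\Delta_\theta$, property (P1) implies that $z$ strictly increases at each level of the block. Hence $S_\theta=z_\theta$ on the block. Using $\sum_a\lambda_a=0$,

$$\sum_a\lambda_a(x_{j,a}-S_{j,a})=\sum_a\lambda_a\Delta_{j,a}<c\eta,$$

which contradicts (P2).

There are at least $m/2$ such blocks, and each level is counted for at most two of them. So at least $m/4$ levels have $|\Delta_\theta|\ge c_1\eta$. The block size depends only on $p$, so (4) is at least a positive constant, depending only on $p$, times $\min\{1,Lk^{-(1-1/p)}\}$.

*Step 5: Regular densities.* Changing each density by at most $\xi$ in $L^1$ changes every reward profile by at most $\xi$. By Lemma 4, it changes the accuracy of every rule by at most $18L\xi$. The lower bound therefore survives sufficiently small perturbations, after halving its constant.

For finite $p$, apply the smoothing in Step 1 of Lemma 3 and renormalize. Strict positivity of the determinants follows from (F2). For $p=\infty$, choose the densities in Step 1 above to be truncations of $\mathrm{Normal}(\theta-\tfrac12,\sigma^2)$ with $\sigma$ small, and then remove the truncation. ∎

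### A.2 Discussion of the Assumptions

None of the three hypotheses of Theorem 2 can simply be dropped.

*Dispersion.* Letting $L\to\infty$ in Theorem 3 leaves a constant loss for every $k$.

*Total positivity.* Divide $[0,1]$ into $2n$ equal intervals. Let half the population be fixed compliers with signals uniform on the even intervals. Let the rest be fixed noncompliers with signals uniform on the odd intervals. Perfect accuracy is feasible, but $k$-step rules attain only $1/2+O(k/n)$.

*Monotone costs.* In the same example, treat each interval as its own level, and confine each individual to a single level. Assumption 2 now holds with $p=\infty$, Assumption 1 fails, and the loss is unchanged.

Monotone costs are used only to limit the number of anchors. Without them, every level can be made an anchor. For finite $p$, Lemmas 3 and 4 then show that $pK$ cuts lose at most $18L((4N+2)/K)^{p-1}$. In particular, in the three-behavior model of Penn and Patty (2025) with a dispersed population, MLRP-ordered signals suffice for a loss of $O(L/k)$.
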